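# On almost everywhere second-order differentiability, in compensated directions, of Borwein perturbation maps with continuous data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-dimensional vector optimization problems whose $m$ objectives and conic inequality constraints are arbitrary continuous functions on a compact set. Take almost any linear tilt of the objective, almost any right-hand side, and almost any Borwein efficient point for the $(m-1)$-dimensional measure. We prove that, under every $C^2$ perturbation of the problem, the Borwein perturbation map is second-order semi-differentiable at this point in every compensated direction, at all parabolic and asymptotic scales. Its derivative is given by an explicit formula, and the corresponding solutions have a first-order expansion. The restriction on directions cannot be removed in general. It disappears at almost every point where the unperturbed image set is touched by balls from both sides. For a fixed feasible set, the tilt can be replaced by a nonlinear parameterization satisfying a rank condition and an injectivity condition.

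**Mathematics Subject Classification.** 90C29, 90C31, 49J53, 26B05.

**Keywords.** Parametric vector optimization, Borwein perturbation map, second-order radial-asymptotic derivative, Alexandrov theorem, sensitivity analysis.

## 1. Introduction

The basic question of sensitivity analysis in vector optimization is whether the efficient frontier moves differentiably with the data, and how its derivatives can be computed. Tanino [19] and Shi [17] related the contingent derivative of the frontier map to the minimal points of the derivative of the feasible value map. Luc, Soleimani-Damaneh and Zamani [11] proved semi-differentiability for nonconvex problems at uniformly efficient points. At the second order, Tung introduced radial-asymptotic derivatives [20] and studied proto-differentiability [21], a notion due to Rockafellar [16]. Pham and Nguyen [14] treated the Borwein frontier. Their formula requires a twice differentiable objective and a proto-differentiable constraint map. It also requires any two feasible values to be comparable, so that the frontier is a single point. Recently, Bao and Cao [1] obtained second-order formulas under metric regularity, second-order regularity of the data and uniform Henig efficiency, with an additional error bound for the solution map.

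In these second-order results, the frontier inherits its regularity from the data. Generic results for constrained scalar problems likewise rely on smoothness [18] or semialgebraicity [6]. There is, however, one classical situation in which no structure is needed. For any continuous real function $f_0$ on a compact set $S$, the value $\min_{x\in S}\{f_0(x)-\langle a,x\rangle\}$ is concave in $a$. By Alexandrov's theorem, it is twice differentiable almost everywhere. With several objectives or moving constraints, this concavity is lost, and a frontier can be as rough as a Lipschitz graph.

We show that a second-order theory for arbitrary continuous data exists nevertheless. It holds in the *compensated* directions, along which the efficient value and the constraint levels follow the frozen optimal decision to first order. Such directions go back to Slutsky's demand theory; see [13] for smooth programs and [15] for almost everywhere differentiability of demand. Our results are as follows.

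- Theorem 3.5 gives the second-order derivative of the Borwein frontier map in compensated directions, and the first-order motion of the solutions. It holds for almost every tilt and right-hand side, at almost every Borwein point. One exceptional set serves all $C^2$ perturbations. No convexity, smoothness of the unperturbed data, constraint qualification or domination property is assumed.
- Theorem 3.9 extends this to all tangent directions, at almost every point where the unperturbed image set satisfies a two-ball condition.
- Theorem 3.11 replaces the tilt by a nonlinear parameterization, for a fixed feasible set and under rank and injectivity conditions.

For $m$ objectives, "almost every point" refers to $(m-1)$-dimensional measure. Thus the theorems say nothing about a frontier of measure zero, where they can fail. For $m=1$ no point is excluded, and we obtain the classical sensitivity formulas of nonlinear programming [2], in compensated directions, for merely continuous data. To our knowledge, this case is also new.

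The proofs use exact penalization [3, 5] and a version of Krylov's parabolic Alexandrov theorem [10]. The central step shows that the response to linear tilts determines the response to every smooth perturbation. The nonlinear case also needs a Sard-type argument on anisotropic boxes.

Section 2 contains the definitions and the auxiliary results. Section 3 contains the theorems, together with examples showing why their restrictions are needed.

## 2. Preliminaries

Let $P,X,Y,Z$ be Euclidean spaces, with $m=\dim Y\ge1$ and possibly $Z=\{0\}$. Let $K\subset Y$ and $M\subset Z$ be closed convex cones with nonempty interiors, and let $K$ be pointed. Put $W=Y\times Z$ and $N=K\times M$, and identify $Y$ with $Y\times\{0\}$. A star denotes a dual cone or an adjoint operator.

We write $\sigma$ for the $(m-1)$-dimensional Hausdorff measure on $Y$, which is the counting measure if $m=1$. Otherwise, "null" and "almost every" refer to Lebesgue measure. Sets converge in the sense of Painlevé–Kuratowski.

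Fix a unit vector $e\in K$. Let $\pi$ be the orthogonal projection of $W$ onto $e^\perp$, and put
$$\gamma_j(w)=\langle e,w\rangle+j\|\pi w\|,\qquad j\in\mathbb N .$$
If $\Gamma\subset W$ is a closed cone and $-e\notin\Gamma$, the increasing open sets $\{\gamma_j>0\}$ cover the unit vectors of $\Gamma$. Hence
$$\gamma_j>0\ \text{ on }\Gamma\setminus\{0\}\quad\text{for all large }j. \tag{2.1}$$
From now on, we only use indices for which (2.1) holds with $\Gamma=N$. The minimum
$$\varphi_j(w)=\min_{k\in N}\gamma_j(w+k)$$
is then attained. The function $\varphi_j$ is $(j+1)$-Lipschitz, $\varphi_j\le\gamma_j$, and
$$\varphi_j(0)=0,\qquad \varphi_j(w+se)=\varphi_j(w)+s,\qquad \varphi_j(w-k)\le\varphi_j(w)\qquad(s\in\mathbb R,\ k\in N). \tag{2.2}$$

**Definition 2.1.** Let $y\in\Omega\subset Y$.

(i) (See [14].) The point $y$ is *Borwein minimal*, written $y\in\operatorname{BoMin}_K\Omega$, if $\operatorname{cl}\operatorname{cone}(\Omega-y)\cap(-K)=\{0\}$.

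(ii) It is a *calm point* of $\Omega$ if $\gamma_j\ge0$ on $\Omega-y$ for some $j$.

**Proposition 2.2.** *Let $\Omega\subset Y$.*

(i) *If $y\in\operatorname{BoMin}_K\Omega$, then $y$ is a Borwein minimal point and a calm point of $\Omega+K$.*

(ii) *If $D\subset Y\cap e^\perp$ and $\sigma(D)=0$, then the calm points $y$ of $\Omega$ with $\pi y\in D$ form a $\sigma$-null set.*

*Proof.* (i) Let $\Gamma=\operatorname{cl}\operatorname{cone}(\Omega-y)$. Since $\Gamma\cap(-K)=\{0\}$, the cone $\Gamma+K$ is closed. Since $K$ is pointed and convex, $\Gamma+K$ meets $-K$ only at $0$. It contains $\Omega+K-y$, and (2.1) applies to it.

(ii) Two calm points with the same $j$ satisfy $|\langle e,y-y'\rangle|\le j\|\pi(y-y')\|$. Thus the calm points lie on countably many Lipschitz graphs over subsets of $Y\cap e^\perp$. □

We use the derivatives of [14, 20], with the ratio of the two scales prescribed.

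**Definition 2.3.** Let $\tau\in[0,\infty)$. A *$\tau$-scale* consists of sequences $t_n\to0^+$ and $r_n>0$ such that
$$s_n:=\tfrac12t_nr_n\to0,\qquad t_n/r_n\to\tau .$$
For $\Psi:P\rightrightarrows Y$, $\bar y\in\Psi(\bar p)$ and $(\bar u,\bar v)\in P\times Y$, consider the inclusion
$$\bar y+t_n\bar v+s_ny_n\in\Psi(\bar p+t_n\bar u+s_np_n)\quad\text{for all large }n. \tag{2.3}$$

(i) $D^2_\tau\Psi(\bar p,\bar y,\bar u,\bar v)(p)$ is the set of $y$ such that (2.3) holds for some $\tau$-scale and some $(p_n,y_n)\to(p,y)$.

(ii) $D^{2(b)}_\tau\Psi(\bar p,\bar y,\bar u,\bar v)(p)$ is the set of $y$ such that, for every $\tau$-scale, (2.3) holds for some $(p_n,y_n)\to(p,y)$.

(iii) $D^{2(l)}_\tau\Psi(\bar p,\bar y,\bar u,\bar v)(p)$ is the set of $y$ such that, for every $\tau$-scale and every $p_n\to p$, (2.3) holds for some $y_n\to y$.

The map $\Psi$ is *$\tau$-proto-differentiable* at $(\bar p,\bar y)$ in the direction $(\bar u,\bar v)$ if (i) and (ii) agree for all $p$. It is *$\tau$-semi-differentiable* if (i) and (iii) agree for all $p$.

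**Remark 2.4.** Semi-differentiability implies proto-differentiability. The case $\tau=1$ covers the usual parabolic derivatives, and $\tau=0$ covers the asymptotic ones. The direction $(0,0)$ gives the first-order notions; we then write $D\Psi(\bar p,\bar y)$.

Some restriction on the scales is necessary. In [14, Definition 2.6(ii)], all $r_n>0$ are allowed and $t_nr_np_n\to0$ is required. Read literally, that derivative is empty at every $p\ne0$, as $r_n=1/t_n$ shows. Moreover, the limit depends on $\tau$ already for $\Psi(p)=\{p^2\}$.

The next proof uses dilating cones in the manner of Henig [9].

**Proposition 2.5.** *Let $\langle\lambda,\cdot\rangle$ be positive on $K\setminus\{0\}$, and let $H=\{y\mid\langle\lambda,y\rangle\ge c\}$. If $\Omega_n\subset Y$ are compact and $\Omega_n+K\to H$, then $\operatorname{BoMin}_K\Omega_n\to\partial H$.*

*Proof.* Let $y$ be a cluster point of $y_n\in\operatorname{BoMin}_K\Omega_n$. Then $y\in H$. If $y\in\operatorname{int}H$, some point of $H\cap(y-\operatorname{int}K)$ is a limit of points of $\Omega_n+K$. This contradicts the minimality of $y_n$. Hence $y\in\partial H$.

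Conversely, let $y\in\partial H$ and choose $y_n\in\Omega_n+K$ with $y_n\to y$. We claim that the nonempty sets $\Omega_n\cap(y_n-K)$ shrink to $y$. Otherwise, along a subsequence, they contain points $z_n$ with $\|z_n-y_n\|\ge\varepsilon>0$. The segments $[z_n,y_n]$ lie in $\Omega_n+K$. Their points at distance $\varepsilon$ from $y_n$ cluster in $H\cap(y-K)=\{y\}$, which is absurd.

The closed convex cones $K_i=\{v\mid\operatorname{dist}(v,K)\le\langle\lambda,v\rangle/i\}$ decrease to $K$. They contain $K\setminus\{0\}$ in their interiors, and $\lambda$ is positive on $K_i\setminus\{0\}$. By compactness, we can choose $i(n)$ so that the sets $\Omega_n\cap(y_n-K_{i(n)})$ still shrink to $y$. A minimizer $z_n$ of $\langle\lambda,\cdot\rangle$ on this set satisfies $(\Omega_n-z_n)\cap(-K_{i(n)})=\{0\}$. Therefore $z_n\in\operatorname{BoMin}_K\Omega_n$ and $z_n\to y$. □

Alexandrov's theorem states that a finite convex function has a second-order Taylor expansion at almost every point [7, Section 6.4].

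For a continuous function, the existence of such an expansion, or of the expansion (2.4) below, is a Borel condition on the point and on any continuous parameter. Indeed, the condition is closed once we fix a relative error, a neighborhood and a bound on the coefficients. This justifies our uses of Fubini's theorem.

For $\dim W=1$, the following proposition is contained in Krylov's theorem on convex-monotone functions [10, Appendix 2].

**Proposition 2.6.** *Let $V:X\times W\to\mathbb R$ be Lipschitz, and concave in its first argument. For almost every $(a,w)$, there are $\bar x\in X$, $\ell\in W$ and a symmetric positive semidefinite operator $Q$ such that*
$$V(a+\alpha,w+\omega)=V(a,w)-\langle\bar x,\alpha\rangle-\langle\ell,\omega\rangle-\tfrac12\langle Q\alpha,\alpha\rangle+o(\|\alpha\|^2+\|\omega\|). \tag{2.4}$$

*Proof.* By the theorems of Alexandrov and Fubini, at almost every point (2.4) holds for $\omega=0$. Lebesgue measure is doubling for the metric $\max\{\|a-a'\|,\|w-w'\|^{1/2}\}$. Hence almost every point is a Lebesgue point of $\nabla_wV$ for this metric [8, Chapter 1]. Fix a point with both properties, let $-\ell$ be the Lebesgue value, and put
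$$V^t(\alpha,\omega)=t^{-2}\big[V(a+t\alpha,w+t^2\omega)-V(a,w)+t\langle\bar x,\alpha\rangle\big].$$
As $t\to0^+$, we have $V^t(\alpha,0)\to-\frac12\langle Q\alpha,\alpha\rangle$ locally uniformly. The functions $V^t$ are uniformly Lipschitz in $\omega$, so they are locally uniformly bounded. By concavity in $\alpha$, they are locally equi-Lipschitz. Moreover, $\nabla_\omega V^t\to-\ell$ in $L^1_{\rm loc}$. Every locally uniform cluster point therefore equals $-\frac12\langle Q\alpha,\alpha\rangle-\langle\ell,\omega\rangle$. The Arzelà–Ascoli theorem gives (2.4). □

**Proposition 2.7.** *Let $V$ be as in Proposition 2.6. Then $V$ has a second-order Taylor expansion in all variables at almost every $(a,w)$ for which there is $\eta\in W$ with*
$$V(a,w+\omega)=V(a,w)+\langle\eta,\omega\rangle+O(\|\omega\|^2). \tag{2.5}$$

*Proof.* Let $D_i$ be the set where the remainder in (2.5) is at most $i\|\omega\|^2$ in absolute value for all $\omega$. It is closed, and $\eta$ is continuous on it. Since $V$ is Lipschitz, these sets cover all the points in question. The function
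$$\Theta(a,\xi)=\min_{w'}\{V(a,w')+(i+1)\|w'\|^2-\langle\xi,w'\rangle\}$$
is finite and concave.

For $(a,w)\in D_i$, put $\xi=\eta+2(i+1)w$. The expression in braces exceeds its value at $w$ by at least $\|w'-w\|^2$. Adding two such inequalities with the same $a$ gives
$$2\|w-w'\|^2\le\langle\xi-\xi',w-w'\rangle .$$
For fixed $a$, therefore, $w$ is a Lipschitz function of $\xi$, and null sets of $\xi$ correspond to null sets of $w$. By the theorems of Alexandrov and Fubini, $\Theta$ has a second-order expansion at $(a,\xi)$ for almost every $(a,w)\in D_i$. At such a point, we use
$$V(a+\alpha,w')\ge\Theta(a+\alpha,\xi)+\langle\xi,w'\rangle-(i+1)\|w'\|^2,$$
$$V(a+\alpha,w')\le2V(a,w')-V(a-\alpha,w').$$
The first inequality is an equality at $\alpha=0$, $w'=w$. Together with (2.5), they show that $V$ differs from an affine function by $O(\|\alpha\|^2+\|w'-w\|^2)$.

The conclusion now follows from the second-order Stepanov theorem (cf. [4]), which we verify by Malý's method [12]. Let $D'_k$ be the closed set of points $z=(a,w)$ such that $|V-l_z|\le k\|\cdot-z\|^2$ everywhere, for some affine $l_z$. If it is nonempty, put
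$$V^+=\inf_{z\in D'_k}(l_z+k\|\cdot-z\|^2),\qquad V^-=\sup_{z\in D'_k}(l_z-k\|\cdot-z\|^2).$$
Then $V^-\le V\le V^+$, with equality on $D'_k$. The functions $k\|\cdot\|^2-V^+$ and $k\|\cdot\|^2+V^-$ are finite and convex. Almost every point of $D_k'$ is thus a density point of $D'_k$ at which both $V^\pm$ have second-order expansions. There the two expansions coincide, and $V$ shares them. □

## 3. Second-order semi-differentiability of the Borwein frontier map and sensitivity of Borwein solutions

Let $S\subset X$ be nonempty and compact. Let $G=(f,g):P\times S\to Y\times Z$ be the sum of a continuous function of $x\in S$ and a $C^2$ function on $P\times X$. Derivatives involving $p$ act only on the second summand. Put
$$C(p)=\{x\in S\mid g(p,x)\in-M\},\qquad F(p)=f(p,C(p)).$$
We study the problem
$$(\mathrm{PVO}_p)\qquad\operatorname{BoMin}_K\{f(p,x)\mid x\in C(p)\}.$$
Its Borwein frontier map, Borwein solution map and image set are
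$$\mathcal B(p)=\operatorname{BoMin}_KF(p),\qquad\mathcal H(p)=\{x\in C(p)\mid f(p,x)\in\mathcal B(p)\},\qquad E(p)=G(p,S)+N.$$
Note that $y\in F(p)+K$ if and only if $(y,0)\in E(p)$. If $y\in\mathcal B(p)$, then $(y,0)\notin E(p)+\operatorname{int}N$.

A direction $(\bar u,\bar v)\in P\times Y$ is *compensated* at $(\bar p,\bar x)$ if
$$\bar v=\nabla_pf(\bar p,\bar x)\bar u,\qquad\nabla_pg(\bar p,\bar x)\bar u=0.$$
When $g$ does not depend on $p$, every $\bar u$ has a compensating $\bar v$. When the right-hand side is among the parameters, every variation of the other parameters can be compensated.

**Definition 3.1.** For a continuous map $G_0:S\to W$, put
$$V_j(\alpha,w)=\min_{x\in S}\{\varphi_j(G_0(x)-w)-\langle\alpha,x\rangle\}.$$
Consider an expansion, for some $j$, of the form
$$V_j(\alpha,\bar w+\omega)=-\langle\bar x,\alpha\rangle-\langle\ell,\omega\rangle-q(\alpha,\omega)+\text{remainder},\qquad\|\pi\ell\|<j, \tag{3.1}$$
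$$q(\alpha,\omega)=\tfrac12\langle Q\alpha,\alpha\rangle+\langle\alpha,R\omega\rangle+\tfrac12\langle T\omega,\omega\rangle,$$
where $Q,R,T$ are linear and $Q$ is symmetric positive semidefinite.

(i) $\bar w$ is a *Krylov point* of $G_0$ if (3.1) holds with $R=0$, $T=0$ and remainder $o(\|\alpha\|^2+\|\omega\|)$.

(ii) $\bar w$ is an *Alexandrov point* of $G_0$ if (3.1) holds with remainder $o(\|\alpha\|^2+\|\omega\|^2)$.

**Remark 3.2.** (i) An Alexandrov point is a Krylov point. At a Krylov point, (2.2) gives $\ell=(\lambda,\mu)\in K^*\times M^*$ and $\langle\lambda,e\rangle=1$. Any minimizer $x$ for $V_j(0,\bar w)=0$ satisfies $V_j(\alpha,\bar w)\le-\langle\alpha,x\rangle$ for all $\alpha$. Hence $\bar x$ is the unique minimizer.

(ii) Suppose that $\bar w\in G_0(S)+N$, that $V_j(0,\bar w)\ge0$, and that $V_{j+1}$ has an expansion (2.4) at $(0,\bar w)$. Then $\bar w$ is a Krylov point. Indeed, $V_{j+1}(0,\bar w)=0$, and the subadditivity of $\gamma_j$ gives
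$$V_{j+1}(0,\bar w+\omega)\ge V_j(0,\bar w+\omega)\ge-\gamma_j(\omega).$$
Thus $\|\pi\ell\|\le j<j+1$.

Given continuous maps $f_0:S\to Y$ and $g_0:S\to Z$, and $(a,b)\in X\times Z$, we write
$$G_{a,b}(x)=\big(f_0(x)-\langle a,x\rangle e,\ g_0(x)-b\big),$$
$$F_{a,b}=\{f_0(x)-\langle a,x\rangle e\mid x\in S,\ g_0(x)-b\in-M\}.$$
For $K=\mathbb R^m_+$, we may take $e=(1,0,\dots,0)$, so that only one objective is tilted.

**Proposition 3.3.** *For almost every $(a,b)$ and $\sigma$-almost every $\bar y\in\operatorname{BoMin}_KF_{a,b}$, the point $(\bar y,0)$ is a Krylov point of $G_{a,b}$.*

*Proof.* Let $V_j$ be the functions associated with $G_{0,0}$. They satisfy the assumptions of Proposition 2.6. The functions associated with $G_{a,b}$ are $(\alpha,w)\mapsto V_j(a+\alpha,w+(0,b))$.

To penalize the constraints, we follow Clarke's generic calmness argument [5]. Choose $d\in Z$ such that the closed unit ball centered at $d$ lies in $M$. Put
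$$v_i(a,y,b)=\inf\{\gamma_i(f_0(x)+k-y)-\langle a,x\rangle\mid x\in S,\ k\in K,\ g_0(x)-b\in-M\}.$$
This function is lower semicontinuous, and $s\mapsto v_i(a,y,b+sd)$ is nonincreasing and bounded below. Monotone functions are differentiable almost everywhere. By Fubini's theorem, at almost every point where $v_i$ is finite there is an integer $c\ge0$ such that
$$v_i(a,y,b+sd)\ge v_i(a,y,b)-cs\qquad(s\ge0). \tag{3.2}$$

Consider the points $(a,y,b)$ where (3.2) fails for some finite $v_i$, or (2.4) fails for some $V_j$. They form a null set which is invariant under $y\mapsto y+se$. By Fubini's theorem and Proposition 2.2, for almost every $(a,b)$ and $\sigma$-almost every $\bar y\in\operatorname{BoMin}_KF_{a,b}$, the point $(a,\bar y,b)$ lies outside this set.

Fix such a point. By Proposition 2.2(i), $v_i(a,\bar y,b)=0$ for some $i$. Let $x\in S$, $(k,k')\in N$ and $z=g_0(x)+k'-b$. Then $g_0(x)-b-\|z\|d\in-M$, so (3.2) yields
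$$\gamma_i(f_0(x)+k-\bar y)-\langle a,x\rangle+c\|z\|\ge0.$$
Hence $V_{i+c}(a,(\bar y,b))\ge0$, and Remark 3.2(ii) applies. □

The next proposition passes from tilts to arbitrary smooth perturbations. At a Krylov point of $G(\bar p,\cdot)$, we put
$$L=\langle\lambda,f\rangle+\langle\mu,g\rangle,\qquad\Lambda=-\nabla^2_{xp}L(\bar p,\bar x):P\to X.$$
Derivatives written without arguments are evaluated at $(\bar p,\bar x)$.

**Proposition 3.4.** *Let $\bar w$ be a Krylov point of $G(\bar p,\cdot)$. Consider sequences, with indices suppressed, such that $t\to0^+$, $h=O(t)$ in $P$ and $\omega=O(t^2)$ in $W$. At an Alexandrov point, with its form $q$, we allow $\omega=O(t)$. Put*
$$w=\bar w+G(\bar p+h,\bar x)-G(\bar p,\bar x)+\omega,\qquad\delta=\langle\ell,\omega\rangle+q(\Lambda h,\omega).$$

(i) *If $w\in E(\bar p+h)$, then $\liminf\delta/t^2\ge0$.*

(ii) *If $\liminf\delta/t^2>0$, then eventually $w\in E(\bar p+h)+\operatorname{int}N$.*

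(iii) *If $w\in G(\bar p+h,x)+N$ with $x\in S$, and $w\notin E(\bar p+h)+\operatorname{int}N$, then*
$$x=\bar x+Q\Lambda h+R\omega+o(t).$$

*Proof.* Translate $X$ so that $\bar x=0$. Write
$$\Phi(x,\omega)=\varphi_j(G(\bar p,x)-\bar w-\omega),\qquad V(\alpha,\omega)=V_j(\alpha,\bar w+\omega).$$
For $\alpha=O(t)$, the remainder in (3.1) is $o(t^2)$. Adding $O(t^2)$ to $\omega$ preserves the assumptions and changes $q(\alpha,\omega)$ by $o(t^2)$.

*Step 1: almost minimizers of the tilted problem.* For $\alpha=O(t)$ and $x\in S$, we claim that
$$\Phi(x,\omega)-\langle\alpha,x\rangle\le V(\alpha,\omega)+o(t^2)\quad\Longrightarrow\quad x=Q\alpha+R\omega+o(t). \tag{3.3}$$
For fixed $\alpha'$, the hypothesis gives $V(\alpha+t\alpha',\omega)\le V(\alpha,\omega)-t\langle\alpha',x\rangle+o(t^2)$. By (3.1),
$$\langle\alpha',(x-Q\alpha-R\omega)/t\rangle\le\tfrac12\langle Q\alpha',\alpha'\rangle+o(1).$$
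Taking for $\alpha'$ arbitrarily small positive and negative multiples of the basis vectors proves (3.3).

*Step 2: the perturbed penalty problem.* Put
$$\Delta(x)=[G(\bar p+h,x)-G(\bar p,x)]-[G(\bar p+h,0)-G(\bar p,0)].$$
This map is defined on all of $X$, vanishes at $0$, and has Lipschitz constant $O(t)$ on bounded sets. For $x=O(t)$, we have $\langle\ell,\Delta(x)\rangle=-\langle\Lambda h,x\rangle+o(t^2)$. Hence (3.1) gives
$$V(\Lambda h,\omega-\Delta(x))+\langle\Lambda h,x\rangle=-\delta+o(t^2)\qquad\text{whenever }x=O(t). \tag{3.4}$$
We show that
$$U(\omega):=\min_{w'\in E(\bar p+h)}\gamma_j(w'-w)=\min_{x\in S}\Phi(x,\omega-\Delta(x))=-\delta+o(t^2). \tag{3.5}$$
The two minima agree by definition.

Let $\hat x=Q\Lambda h+R\omega$, and let $x$ be a minimizer for $V(\Lambda h,\omega-\Delta(\hat x))$. By (3.3), $x=\hat x+o(t)$, so $\Delta(x)=\Delta(\hat x)+o(t^2)$. Since $\Phi$ and $V$ are Lipschitz in $\omega$, (3.4) yields $\Phi(x,\omega-\Delta(x))=-\delta+o(t^2)$. This is the upper bound in (3.5).

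For the lower bound, let $x\in S$ satisfy
$$\Phi(x,\omega-\Delta(x))\le U(\omega)+o(t^2). \tag{3.6}$$
By the upper bound, there is a constant $c$ such that
$$\Phi(x,\omega)+\langle\ell,\omega\rangle\le ct\|x\|+O(t^2).$$
If $x\neq0$, apply (3.1) with $\alpha=(c+1)tx/\|x\|$. It shows that the left side is at least $(c+1)t\|x\|-O(t^2)$. Therefore $x=O(t)$. Now (3.4) and the definition of $V$ give $\Phi(x,\omega-\Delta(x))\ge-\delta+o(t^2)$, which proves (3.5).

Moreover, $x$ satisfies the hypothesis of (3.3) at $(\Lambda h,\omega-\Delta(x))$. Thus (3.6) implies $x=\hat x+o(t)$.

*Step 3: removal of the penalty.* Let $w'$ attain the first minimum in (3.5), and put $z=\pi(w'-w)$. Let $z'$ be the point of the segment $[0,z]$ with norm $\min\{\|z\|,t^2\}$. Using $w'$ as a competitor gives
$$U(\omega+z')\le U(\omega)-j\|z'\|.$$
On the other hand, (3.5) gives
$$U(\omega+z')\ge U(\omega)-\|\pi\ell\|\,\|z'\|+o(t^2).$$
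Since $\|\pi\ell\|<j$, we obtain $z'=o(t^2)$, and hence $z=o(t^2)$. Consequently,
$$w'=w+U(\omega)e+o(t^2). \tag{3.7}$$

*Step 4: conclusion.* If $w\in E(\bar p+h)$, then $U(\omega)\le0$, and (3.5) proves (i).

For (ii), take $k\in\operatorname{int}N$ so small that $U(\omega-t^2k)<0$ eventually. Apply (3.7) to $\omega-t^2k$. It gives $w'\in E(\bar p+h)$ with
$$w-w'=t^2k-U(\omega-t^2k)e+o(t^2)\in\operatorname{int}N .$$

In (iii), assertions (i) and (ii), applied to subsequences, give $\delta=o(t^2)$. Hence $U(\omega)=o(t^2)$. Since $\Phi(x,\omega-\Delta(x))\le0$, condition (3.6) holds, and Step 2 applies. □

We can now prove the main result.

**Theorem 3.5.** *Let $S\subset X$ be compact, and let $f_0:S\to Y$ and $g_0:S\to Z$ be continuous. For almost every $(a,b)$ and $\sigma$-almost every $\bar y\in\operatorname{BoMin}_KF_{a,b}$, there are $\bar x\in S$, a vector $\lambda$ positive on $K\setminus\{0\}$, a vector $\mu\in M^*$ and a symmetric positive semidefinite operator $Q$ with the following properties. They hold for every problem $(\mathrm{PVO}_p)$ as above and every $\bar p$ with $G(\bar p,\cdot)=G_{a,b}$.*

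(i) *The point $\bar x$ is the only element of $\mathcal H(\bar p)$ with value $\bar y$.*

(ii) *For every compensated direction $(\bar u,\bar v)$ and every $\tau\in[0,\infty)$, the map $\mathcal B$ is $\tau$-semi-differentiable at $(\bar p,\bar y)$ in this direction. For all $p\in P$,*
$$\begin{aligned}D^2_\tau\mathcal B(\bar p,\bar y,\bar u,\bar v)(p)&=\operatorname{BoMin}_KD^2_\tau F(\bar p,\bar y,\bar u,\bar v)(p)\\&=\big\{y\mid\langle\lambda,y\rangle=\nabla_pL\,p+\tau\big[\nabla^2_{pp}L(\bar u,\bar u)-\langle Q\Lambda\bar u,\Lambda\bar u\rangle\big]\big\}.\end{aligned} \tag{3.8}$$
*In particular, $\mathcal B$ is semi-differentiable at first order, and $D\mathcal B(\bar p,\bar y)(u)=\{v\mid\langle\lambda,v\rangle=\nabla_pL\,u\}$.*

(iii) *Take a compensated direction, a $\tau$-scale and a convergent sequence $(p_n,y_n)$. If $x_n\in\mathcal H(\bar p+t_n\bar u+s_np_n)$ has value $\bar y+t_n\bar v+s_ny_n$, then*
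$$x_n=\bar x+t_nQ\Lambda\bar u+o(\sqrt{s_n}). \tag{3.9}$$

*Proof.* By Proposition 3.3, it suffices to prove (i)–(iii) whenever $\bar y\in\mathcal B(\bar p)$ and $\bar w=(\bar y,0)$ is a Krylov point of $G(\bar p,\cdot)$. Assertion (i) follows from Remark 3.2(i).

Fix a $\tau$-scale and $p_n\to p$. Put
$$h_n=t_n\bar u+s_np_n,\qquad\bar\omega=(\bar v,0)-\nabla_pG\,\bar u.$$
Here $\bar\omega=0$, but we keep it in the formulas for later use. If $y_n\to y$, the point $w=(\bar y+t_n\bar v+s_ny_n,0)$ corresponds in Proposition 3.4 to
$$\omega_n=t_n\bar\omega+s_n\big[(y,0)-\nabla_pG\,p-\tau\nabla^2_{pp}G(\bar u,\bar u)\big]+o(s_n).$$
Since $t_n^2/s_n\to2\tau$, that proposition applies with $t=\sqrt{s_n}$. Using $\langle\ell,\bar\omega\rangle=0$, we find
$$\delta_n/s_n\to\langle\lambda,y\rangle-\nabla_pL\,p-\tau\big[\nabla^2_{pp}L(\bar u,\bar u)-2q(\Lambda\bar u,\bar\omega)\big]. \tag{3.10}$$
Let $H$ be the half-space of all $y$ for which this limit is nonnegative. Consider the compact sets
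$$\Omega_n=(F(\bar p+h_n)-\bar y-t_n\bar v)/s_n .$$
By Proposition 3.4(i), the outer limit of $\Omega_n+K$ lies in $H$. By Proposition 3.4(ii), each interior point of $H$ eventually belongs to $\Omega_n+K$. Hence $\Omega_n+K\to H$.

Taking $\bar u=p_n=0$ and $\bar v=0$ shows that
$$\{y\mid\langle\lambda,y\rangle\ge0\}\subset\operatorname{cl}\operatorname{cone}(F(\bar p)+K-\bar y).$$
By Proposition 2.2(i), $\lambda$ is positive on $K\setminus\{0\}$.

Proposition 2.5 now gives $\operatorname{BoMin}_K\Omega_n\to\partial H$ for every $\tau$-scale and every $p_n\to p$. Thus $\mathcal B$ is $\tau$-semi-differentiable, with derivative $\partial H$. The derivative of $F$ lies between $\partial H$ and $H$, so its set of Borwein minimal points is $\partial H$. This proves (ii). Assertion (iii) is Proposition 3.4(iii). □

For one objective, $\sigma$ is the counting measure, and Theorem 3.5 with $\tau=1$ takes the following form.

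**Corollary 3.6.** *Let $Y=\mathbb R$ and $K=\mathbb R_+$. For almost every $(a,b)$ with $F_{a,b}\ne\emptyset$, the problem has a unique solution $\bar x$. If $G(\bar p,\cdot)=G_{a,b}$ and $\nabla_pg\,\bar u=0$, then, as $t\to0^+$,*
$$\min F(\bar p+t\bar u)=\min F(\bar p)+t\nabla_pf\,\bar u+\frac{t^2}2\big[\nabla^2_{pp}L(\bar u,\bar u)-\langle Q\Lambda\bar u,\Lambda\bar u\rangle\big]+o(t^2).$$
*All solutions at $\bar p+t\bar u$ are of the form $\bar x+tQ\Lambda\bar u+o(t)$.*

In Examples 3.7, 3.8 and 3.10, we take $Y=\mathbb R^2$, $K=\{y\mid y_2\ge|y_1|\}$, $e=(0,1)$ and $Z=\{0\}$. The first example shows that Theorem 3.5 can fail in every other tangent direction, for an open set of tilts.

**Example 3.7.** Choose $\psi\in C^1[-1,2]$ with $|\psi'|\le\frac12$ such that
$$\limsup_{t\to0^+}t^{-2}|\psi(x\pm t)-\psi(x)\mp t\psi'(x)|=\infty$$
for both signs and all $x\in[0,1]$. Such functions exist by Baire's theorem. Indeed, the functions for which one of these quotients is at most $k$ on $(0,1]$, at some $x$, form a closed set. Adding $\varepsilon\theta\sin(x/\theta)$, with $\theta$ small, to a smooth function shows that this set has no interior.

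Let $S=[0,1]$ and $f(p,x)=(x,\psi(x)-px)$. Then $\mathcal B(p)=F(p)$ for $|p|<\frac12$. Fix $|\bar p|<\frac12$ and $\bar x\in(0,1)$. A direction $(\bar u,\bar v)$ tangent to the graph of $\mathcal B$ is compensated exactly when $\bar v_1=0$.

Suppose that $\bar v_1\ne0$. Inclusion (2.3), with convergent $(p_n,y_n)$, forces
$$\psi(\bar x+t_n\bar v_1)-\psi(\bar x)-t_n\bar v_1\psi'(\bar x)=O(s_n).$$
For each $\tau$, this fails along a suitable $\tau$-scale. Hence $D^{2(b)}_\tau\mathcal B$ has empty values. On the other hand, $r_n=1$ gives $0\in D^2_0\mathcal B(\bar p,\bar y,\bar u,\bar v)(0)$. So $\mathcal B$ is not $0$-proto-differentiable in this direction.

The exponent $\frac12$ in (3.9) is also sharp, even for $C^1$ data.

**Example 3.8.** Let $S=[-2,2]\times[0,1]$, $\|p\|<\frac12$, and
$$f(p,x)=\big(x_2,\ \tfrac12x_1^2+\psi(x)-\langle p,x\rangle\big),\qquad\psi(x)=\frac18\sum_{k\ge1}\frac{\sin(2^kx_1+4^kx_2)}{k^24^k}.$$
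The derivatives $\partial_1\psi$, $\partial_2\psi$ and $\partial_{11}\psi$ are bounded by $\frac14$. Thus $\mathcal H(p)$ is the curve $\{(\xi(s),s)\mid 0\le s\le1\}$ defined by $\xi+\partial_1\psi(\xi,s)=p_1$, and $\mathcal B(p)$ is a Lipschitz graph over $s$. Moreover,
$$|\xi(s')-\xi(s)|\ge\tfrac45|\partial_1\psi(\xi(s),s')-\partial_1\psi(\xi(s),s)|.$$
The series $s'\mapsto\partial_1\psi(\xi(s),s')$ has amplitude $k^{-2}2^{-k}/8$ at frequency $4^k$. Suppose it were Hölder continuous at $s$ with exponent $\beta>\frac12$. Integrating against rescalings of a Schwartz function that isolate these frequencies would give $k^{-2}2^{-k}=O(4^{-k\beta})$, which is false. So, as a function of its value, the solution is not $\beta$-Hölder at any interior point of the frontier.

In Example 3.7, the obstruction is already visible in the unperturbed frontier. The next theorem shows that, almost everywhere, a condition on the unperturbed image set alone is enough. We say that a set satisfies the *two-ball condition* at $\bar w$ if $\bar w$ lies on the boundaries of two open balls, one contained in the set and the other disjoint from it.

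**Theorem 3.9.** *The exceptional sets in Theorem 3.5 can be chosen so that, whenever $G_{a,b}(S)+N$ satisfies the two-ball condition at $(\bar y,0)$, this point is an Alexandrov point of $G_{a,b}$. In that case, the following hold.*

(i) *For every $\tau\in[0,\infty)$, the map $\mathcal B$ is $\tau$-semi-differentiable in every direction with $\bar v\in D\mathcal B(\bar p,\bar y)(\bar u)$. Formula (3.8) holds with $\langle Q\Lambda\bar u,\Lambda\bar u\rangle$ replaced by $2q(\Lambda\bar u,(\bar v,0)-\nabla_pG\,\bar u)$.*

(ii) *If $f_0$ is Lipschitz on $S$, then $\mathcal H$ is semi-differentiable at $(\bar p,\bar x)$, and*
$$D\mathcal H(\bar p,\bar x)(u)=\big\{Q\Lambda u+R\big((v,0)-\nabla_pG\,u\big)\mid\langle\lambda,v\rangle=\nabla_pL\,u\big\}.$$

*Proof.* In the proof of Proposition 3.3, also discard the points where Proposition 2.7 fails for some $V_j$. They form a null set which is again invariant under translation along $e$. It remains to verify (2.5) at a Krylov point $\bar w$ where $E=G_{a,b}(S)+N$ satisfies the two-ball condition. Let $V_j$ now be the function in (3.1).

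Since $V_j(0,\cdot)\le0$ on $E$, the inward normal of the inner ball is a positive multiple of $\ell$. The two balls are tangent. Thus, for some $c$ and all small $\omega$,
$$\langle\ell,\omega\rangle>c\|\omega\|^2\ \Longrightarrow\ \bar w+\omega\in E\ \Longrightarrow\ \langle\ell,\omega\rangle\ge-c\|\omega\|^2.$$
The first implication gives $\bar w+\omega+se\in E$ for some $s=-\langle\ell,\omega\rangle+O(\|\omega\|^2)$. Hence $V_j(0,\bar w+\omega)\le s$.

For the reverse bound, let $w'\in E$ minimize $\gamma_j(w'-\bar w-\omega)$. Formula (3.7), with $h=0$ and $t^2=\|\omega\|$, shows that $w'-\bar w=O(\|\omega\|)$. Since $\gamma_j\ge\langle\ell,\cdot\rangle$, the second implication gives
$$V_j(0,\bar w+\omega)\ge\langle\ell,w'-\bar w\rangle-\langle\ell,\omega\rangle\ge-\langle\ell,\omega\rangle-O(\|\omega\|^2).$$
This proves (2.5), so $\bar w$ is an Alexandrov point.

For (i), repeat the proof of Theorem 3.5. Proposition 3.4 now allows $\omega_n=O(\sqrt{s_n})$, and (3.10) only needs $\langle\ell,\bar\omega\rangle=0$.

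For (ii), let $t_n\to0^+$ and $u_n\to u$. Suppose that $x_n\in\mathcal H(\bar p+t_nu_n)$ has value $\bar y+t_nv_n$, with $v_n\to v$. Proposition 3.4(iii) gives
$$(x_n-\bar x)/t_n\to Q\Lambda u+R((v,0)-\nabla_pG\,u).$$
By Theorem 3.5(ii), the possible limits $v$ are exactly those with $\langle\lambda,v\rangle=\nabla_pL\,u$, whatever the sequences $t_n,u_n$. Finally, if $(x_n-\bar x)/t_n$ converges, the Lipschitz assumption makes $v_n$ bounded. Passing to a subsequence shows that no other limits occur. □

For one objective and a fixed feasible set, affine dependence on any parameter gives second-order differentiability almost everywhere. For two objectives this is false, so the tilt cannot simply be omitted.

**Example 3.10.** Let $0<\varepsilon<\frac14$. Remove from $\mathbb R$ the open intervals with centers $i4^{-k}$ and radii $\varepsilon8^{-k}$, for $i\in\mathbb Z$ and $k\ge1$. Call the remaining set $D$, and put $d=\operatorname{dist}(\cdot,D)$. For each $c\in D$, neither $d(c+t)$ nor $d(c-t)$ is $O(t^2)$ as $t\to0^+$. Let
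$$S=[-3,3]\times\{-1,1\},\qquad f(p,x)=\big(x_1+px_2,\,-\tfrac12d(x_1)\big).$$
For every $|\bar p|<1$, the numbers $s\in[0,1]$ such that both $s\pm\bar p$ are density points of $D$ form a set of measure at least $1-4\varepsilon$. For such $s$, we have $(s,0)\in\mathcal B(\bar p)$. Nearby frontier points satisfy
$$y_2=-\tfrac12\max\{d(y_1-p),d(y_1+p)\}.$$
If $D^{2(b)}_1\mathcal B(\bar p,(s,0),\bar u,\bar v)$ has a nonempty value, density forces $\bar v_2=0$. The property of $d$ then forces $\bar v_1\pm\bar u=0$. Thus this derivative is empty in every nonzero direction.

The tilt can, however, be replaced by a sufficiently rich nonlinear dependence on the parameter. Let $Y_0\subset Y$ be a subspace containing $e$, and let $\mathcal L$ be the space of linear maps $X\to Y_0$, with the operator norm. The choice $Y_0=\mathbb Re$ corresponds to a nonlinear perturbation along $e$ alone.

**Theorem 3.11.** *Let $Z=\{0\}$ and $f(p,x)=f_0(x)+f_1(p,x)$, where $f_0:S\to Y$ is continuous and $f_1:P\times X\to Y_0$ is of class $C^2$. Suppose that the following hold for all $p$ in an open set $P_0$.*

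(a) *For each $x\in S$, the linear map $\nabla^2_{xp}f_1(p,x):P\to\mathcal L$ is onto.*

(b) *For each $\lambda\in K^*$ with $\langle\lambda,e\rangle=1$, the map $x\mapsto\nabla_p\langle\lambda,f_1\rangle(p,x)$ is injective on $S$.*

*Then, for almost every $\bar p\in P_0$ and $\sigma$-almost every $\bar y\in\mathcal B(\bar p)$, there are $\bar x,\lambda,Q$ for which assertions* (i)–(iii) *of Theorem 3.5 hold.*

*Proof.* Call a subset of $P_0\times S$ *negligible* if its image under $\Pi(p,x)=(p,\pi f(p,x))$ is null in $P\times e^\perp$. By Proposition 2.2(i), the graph of $\mathcal H$ over $P_0$ is covered by the relatively closed sets
$$\Gamma_j=\{(p,x)\in P_0\times S\mid\varphi_j(f(p,x')-f(p,x))\ge0\ \text{ for all }x'\in S\}.$$
We show that $f(p,x)$ is a Krylov point of $f(p,\cdot)$ for all $(p,x)\in\Gamma_j$ outside a negligible set. Fubini's theorem, Proposition 2.2 and the proof of Theorem 3.5 then give the result.

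By (a) and the inverse function theorem, $\Gamma_j$ is a countable union of compact sets $\Gamma$ with the following property. For some linear map $\varrho:P\to\mathbb R^k$, where $k=\dim P-\dim\mathcal L$, the map
$$(p,x)\mapsto(\nabla_xf_1(p,x),\varrho p,x)$$
is bi-Lipschitz on $\Gamma$. We fix one such $\Gamma$. Constants denoted by $c$ may depend on it.

*Step 1: comparison with linear perturbations.* For a constant $\rho$ and $A\in\mathcal L$, put
$$f^A(x')=f_0(x')+\rho\|x'\|^2e+Ax'.$$
To $(p,x)\in\Gamma$ we attach $A=\nabla_xf_1(p,x)-2\rho\langle x,\cdot\rangle e$ and the bilinear map $B=\nabla^2_{xx}f_1(p,x)-2\rho\langle\cdot,\cdot\rangle e$. Then
$$f(p,x')-f(p,x)=f^A(x')-f^A(x)+\tfrac12B(x'-x,x'-x)+o(\|x'-x\|^2). \tag{3.11}$$
By Taylor's formula and (2.2), we can fix $\rho$ so large that
$$\varphi_j(f^A(x')-f^A(x))\ge\|x'-x\|^2\qquad((p,x)\in\Gamma,\ x'\in S). \tag{3.12}$$
Put $\Xi(p,x)=(A,\varrho p,\pi f^A(x))$. Apply Proposition 2.6 to the functions $V_{j+1}$ along each affine subspace $\{A-\langle a,\cdot\rangle e\mid a\in X\}$ of $\mathcal L$. By Fubini's theorem, (3.12) and Remark 3.2(ii), there is a null set $\mathcal N\subset\mathcal L\times\mathbb R^k\times e^\perp$ with the following property: if $\Xi(p,x)\notin\mathcal N$, then $f^A(x)$ is a Krylov point of $f^A$, with index $j+1$. We denote its data by $x,\lambda,\tilde Q$.

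*Step 2: a covering argument.* For $\zeta=(p,x)\in\Gamma$ and $0<r\le1$, define the open box
$$O(\zeta,r)=\{(A'',\eta,z)\mid\|A''-A\|<r,\ \|\eta-\varrho p\|<r,\ \|z-\pi f^{A''}(x)\|<r^2\}.$$
We use the same formula for larger radii. The box contains $\Xi(\zeta)$, and its volume is a fixed multiple of $r^\nu$, where $\nu=\dim P+2(m-1)$.

Call $\zeta'=(p',x')\in\Gamma$ an *$r$-neighbor* of $\zeta$ if $O(\zeta',2r)$ meets $O(\zeta,r)$. Let $A'$ be attached to such a neighbor, and put $\omega=f^{A'}(x')-f^{A'}(x)$. A common point of the boxes gives
$$\|A'-A\|\le3r,\qquad\|\varrho(p'-p)\|\le3r,\qquad\|\pi\omega\|\le5r^2+2r\|x'-x\|.$$
Applying (3.12) at both points gives
$$\|x'-x\|^2\le\gamma_j(-\omega),\qquad\|x'-x\|^2\le\gamma_j\big(\omega+(A-A')(x'-x)\big).$$
When we add these inequalities, the terms $\langle e,\omega\rangle$ cancel, and we get $\|x'-x\|\le cr$. Taken separately, they then give $|\langle e,\omega\rangle|\le cr^2$. By the choice of $\Gamma$ and Taylor's formula,
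$$\|x'-x\|+\|p'-p\|\le cr,\qquad\|\omega\|+\|f(p',x')-f(p',x)\|\le cr^2. \tag{3.13}$$
Thus $\Pi$ maps the $r$-neighbors of $\zeta$ into
$$\{(p',z)\mid\|p'-p\|\le cr,\ \|z-\pi f(p',x)\|\le cr^2\}, \tag{3.14}$$
a set of volume $O(r^\nu)$, uniformly in $\zeta$.

Now let $\Sigma\subset\Gamma$, and let $\mathcal O$ be an open set containing $\Xi(\Sigma)$. Suppose that, for each $\zeta\in\Sigma$ and all sufficiently small $r$, the image under $\Pi$ of its $r$-neighbors has outer measure at most $\theta r^\nu$. For each $\zeta$, choose such a radius with $O(\zeta,r)\subset\mathcal O$. Vitali's selection procedure gives a countable disjoint subfamily such that every box meets a selected box of at least half its radius. Every point of $\Sigma$ is then a neighbor of a selected point. Writing $|\cdot|$ for outer measure, we obtain
$$|\Pi(\Sigma)|\le c\,\theta\,|\mathcal O|. \tag{3.15}$$
In particular, $\Xi^{-1}(\mathcal N)$ is negligible, because $|\mathcal O|$ can be arbitrarily small.

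*Step 3: degenerate points are negligible.* Let $\Xi(p,x)\notin\mathcal N$. Let $J$ be the symmetric operator representing $\langle\lambda,B\rangle$, and put $\Lambda=-\nabla^2_{xp}\langle\lambda,f_1\rangle(p,x)$. By (a) and $\langle\lambda,e\rangle=1$, the operator $\Lambda$ is onto.

Apply Proposition 3.4(iii) to the family $A'\mapsto f^{A'}$, with $t=r$, $h=A'-A$ and $w=f^{A'}(x')$. The size assumptions follow from (3.13). Also $w\notin f^{A'}(S)+\operatorname{int}K$, by (3.12) and because $\varphi_j<0$ on $-\operatorname{int}K$. Hence, uniformly over the $r$-neighbors,
$$x'-x=-\tilde Q(A'-A)^*\lambda+o(r).$$
The definition of $A'$ gives $(A'-A)^*\lambda=-\Lambda(p'-p)+J(x'-x)+o(r)$. Therefore
$$(I+\tilde QJ)(x'-x)=\tilde Q\Lambda(p'-p)+o(r).$$

Suppose that $I+\tilde QJ$ is singular. Choose $\chi\ne0$ with $(I+J\tilde Q)\chi=0$. Then $\tilde Q\chi\ne0$, so $\Lambda^*\tilde Q\chi\ne0$, and
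$$\langle\Lambda^*\tilde Q\chi,p'-p\rangle=o(r).$$
The images of the neighbors thus lie in a part of (3.14) of volume $o(r^\nu)$. We apply (3.15) with $\mathcal O$ bounded and $\theta$ arbitrarily small. It shows that the points where $I+\tilde QJ$ is singular form a negligible set.

*Step 4: uniqueness.* The function
$$u(p,y)=\min_{x'\in S}\varphi_{j+1}(f(p,x')-y)$$
is locally Lipschitz, and $u(p,y+se)=u(p,y)-s$. By Rademacher's theorem, it is differentiable at $(p,y)=(p,f(p,x))$ for all $(p,x)\in\Gamma$ outside a negligible set. At such a point, $u(p,y)=0$. By (2.2), $\lambda'=-\nabla_yu(p,y)$ belongs to $K^*$ and satisfies $\langle\lambda',e\rangle=1$.

If $x'$ is any minimizer, then $p'\mapsto u(p',y+f(p',x')-f(p,x'))$ has a maximum at $p$. Thus $\nabla_p\langle\lambda',f_1\rangle(p,x')=\nabla_pu(p,y)$. By (b), the only minimizer is $x$.

*Step 5: return to the given problem.* Fix $(p,x)\in\Gamma$ outside the three negligible sets, and translate $X$ so that $x=0$. Put
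$$\Phi(x',\omega)=\varphi_{j+1}(f(p,x')-f(p,0)-\omega),\qquad V(\alpha,\omega)=\min_{x'\in S}\{\Phi(x',\omega)-\langle\alpha,x'\rangle\}.$$
Define $\tilde\Phi$ and $\tilde V$ in the same way from $f^A$. By (3.11),
$$\Phi(x',\omega)=\tilde\Phi\big(x',\omega-\tfrac12B(x',x')\big)+o(\|x'\|^2),$$
uniformly in $\omega$. Let
$$\psi(\xi)=\sup_\alpha\{\langle\alpha,\xi\rangle-\tfrac12\langle\tilde Q\alpha,\alpha\rangle\}+\tfrac12\langle J\xi,\xi\rangle.$$
This function is $+\infty$ outside the range of $\tilde Q$, and $\psi(\tilde Q\alpha)=\frac12\langle(I+\tilde QJ)\tilde Q\alpha,\alpha\rangle$.

Let $t_n\to0^+$ and $\omega_n\to\omega$. For every $\alpha$, we have $\tilde\Phi(x',\cdot)\ge\tilde V(t_n\alpha,\cdot)+t_n\langle\alpha,x'\rangle$. The expansion of $\tilde V$ therefore gives
$$\liminf t_n^{-2}\Phi(x_n,t_n^2\omega_n)\ge\psi(\xi)-\langle\lambda,\omega\rangle\qquad\text{whenever }x_n\in S,\ x_n/t_n\to\xi. \tag{3.16}$$
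For $\xi=\tilde Q\alpha$, this bound is attained as a limit. To see this, take minimizers $x_n$ for $\tilde V(t_n\alpha,t_n^2(\omega-\frac12B(\xi,\xi)))$ and use (3.3).

Since $\Phi(\cdot,0)\ge0$, attainment implies $\psi\ge0$. As $I+\tilde QJ$ is invertible, $\psi$ is positive definite on the range of $\tilde Q$. Consequently, for some $\varepsilon>0$,
$$\Phi(x',0)\ge\varepsilon\|x'\|^2\qquad(x'\in S).$$
Near $0$, this follows from (3.16) with $t_n=\|x_n\|$. Away from $0$, it follows from Step 4 and compactness.

If $\alpha_n\to\alpha$, the minimizers for $V(t_n\alpha_n,t_n^2\omega_n)$ are therefore $O(t_n)$. By (3.16) and its attainment,
$$t_n^{-2}V(t_n\alpha_n,t_n^2\omega_n)\to\min_\xi\{\psi(\xi)-\langle\alpha,\xi\rangle\}-\langle\lambda,\omega\rangle=-\tfrac12\langle Q\alpha,\alpha\rangle-\langle\lambda,\omega\rangle,$$
where $Q$ is symmetric positive semidefinite. Since $\|\pi\lambda\|<j+1$, the point $f(p,x)$ is a Krylov point of $f(p,\cdot)$. □

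**Example 3.12.** Let $K=\mathbb R^m_+$ and $p=(p_1,\dots,p_m)\in X^m$. Consider the location problem with objectives
$$\phi_i(x)+c_i(x-p_i),\qquad i=1,\dots,m,\quad x\in S.$$
Here $S$ is any compact set, the site costs $\phi_i$ are continuous, and the transport costs $c_i$ are $C^2$ with positive definite Hessians. Conditions (a) and (b) hold with $Y_0=Y$. Hence (3.8) and (3.9) hold for almost every position of the clients, at $\sigma$-almost every Borwein point.

**Remark 3.13.** (i) If $S$ is convex and $(f_0,g_0)$ is $N$-convex, then $V_j(a,\cdot)$ is convex, so (2.5) holds almost everywhere. The conclusions of Theorem 3.9 then hold almost everywhere without any need to check the two-ball condition.

(ii) The $\sigma$-null exceptional sets cannot be avoided. In Example 3.7, replace $\psi$ by $0$ and $S$ by the middle-third Cantor set. The frontier then has no isolated points, and it has gaps of proportional size at every scale. Hence $\mathcal B$ is nowhere proto-differentiable over $|p|<\frac12$, even at first order.

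(iii) The results of [1, 11, 14, 21] apply at a prescribed point, under assumptions to be verified there. The theorems above hold almost everywhere and need none of those assumptions. In particular, the first equality in (3.8) is the formula of [14, Theorem 3.6], at each fixed scale and in compensated directions. It is obtained without comparability of the feasible values and without differentiability of the unperturbed data.
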